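# Optimally accurate bilinear form tests for extremum estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a test of nonlinear restrictions on an analytic extremum estimator can be calibrated when the law of the data is unknown. We construct a corrected bilinear form statistic whose null distribution is within $C\exp\{-cn^{b/(b+2)}\}$ of the chi-square law when the objective function has tails of order $\exp(-x^b)$. The correction leaves local power unchanged. We also show that no statistic satisfying a natural power condition can improve the exponent $b/(b+2)$.

## 1. Introduction

This paper asks how close to its nominal level a test of a nonlinear hypothesis can be brought in extremum estimation (EE). Crudu and Osorio (2020) extended the gradient statistic of Terrell (2002) to this setting. Their bilinear form ($BF$) statistic has a chi-square limit. In their simulations it is more accurate than the Wald statistic and less sensitive to the way the null is written (cf. Gregory and Veall, 1985). Gárate et al. (2026) find that its size distortion can still be large, and they suggest corrections in the manner of Phillips and Park (1988).

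Known corrections remove a fixed number of terms from an asymptotic expansion. The error becomes $o(n^{-1})$ for the gradient statistic in parametric models (Vargas et al., 2013) and $O(n^{-2})$ for empirical likelihood (DiCiccio et al., 1991; Chen and Cui, 2007). Given enough moments, any fixed power of $n$ is reached by Edgeworth inversion (Hall, 1983; Withers, 1983) or by bootstrap iteration (Beran, 1988; Hall and Martin, 1988). Without a restriction on the tails, no useful test exists (Bahadur and Savage, 1956). The closest work is that of Hall and Jing (1995). They find the best uniform coverage error for a scalar mean under three and four moments, and they indicate extensions to more moments.

We give a single bound that covers all tail conditions, any fixed number of nonlinear restrictions and all nominal levels at once. Tails of order $\exp(-x^b)$ lead to an error of order $\exp\{-cn^{b/(b+2)}\}$, and the power of $n$ is sharp. Neither a parametric model nor the information equality is needed. The main difficulty is that the number of corrections must grow like a power of $n$, while each correction has to be estimated and so disturbs all the later ones. We know of no earlier quantitative rate beyond fixed powers of $n$ for this problem.

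Section 2 defines the statistic and states the upper bound. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in the appendices.

## 2. A corrected bilinear form test statistic

Let $w_1,\dots,w_n$ be i.i.d., and let $\widehat\beta_n$ maximize $Q_n(\beta)$ over a compact set $\mathcal B\subset\mathbb R^p$. We test $H_0:g(\beta_0)=0$, where $g$ has $q$ components and a Jacobian $G$ of rank $q$. Write $\widetilde\beta_n$ for the constrained estimator and $\widetilde\lambda_n$ for its Lagrange multiplier. Let $A$ be the limiting Hessian of $Q_n$ and $B$ the asymptotic variance of its normalized gradient. With $S=G(-A)^{-1}G^\top$ and $\Omega=GA^{-1}BA^{-1}G^\top$, the statistic of Crudu and Osorio (2020) is
$$BF_1=n\widetilde\lambda_n^\top S\,\Omega^{-1}g(\widehat\beta_n).$$

Suppose that $Q_n$ depends on the data through the average $\bar X_n$ of variables $X_i=X(w_i)$ in a separable real Hilbert space $\mathbb H$. Let $\mathcal P$ be a class of null laws $F$ of $X$, with means $\mu_F$. Put
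$$\omega(x)=1+\|x\|,\qquad L(M)=\sup_{F\in\mathcal P}\mathsf E_F[\omega(X)^2;\ \omega(X)>M].$$

**A1.** There is a bounded holomorphic map $\gamma$ into $\mathbb C^q$, defined on the complex $r_0$-neighbourhood of $\{\mu_F:F\in\mathcal P\}$ for some $r_0>0$, and real at real points. It satisfies $\gamma(\mu_F)=0$ for $F\in\mathcal P$, and $g(\widehat\beta_n)=\gamma(\bar X_n)$ whenever $\bar X_n$ is in its domain.

**A2.** The class $\mathcal P$ is tight, and $L(M)\to0$ as $M\to\infty$.

**A3.** There is $\kappa>0$ such that, for all $F\in\mathcal P$ and $r\in(0,1]$, some exchangeable pair $(X,X')$ with marginals $F$ satisfies
$$\|X-X'\|\le r,\qquad \operatorname{Var}\{\gamma'(\mu_F)(X-X')\}\succeq\kappa r^2I.$$

Assumption A3 plays the role of Cramér's condition. It implies that $\Omega_F=\operatorname{Var}_F\{\gamma'(\mu_F)X\}\succeq\kappa I/4$.

**Remark 1.** Let $Q_n(\beta)=n^{-1}\sum_i m(w_i,\beta)$. Suppose that $m(w,\cdot)$ is holomorphic on a fixed complex neighbourhood of $\mathcal B$ and is bounded there by $W(w)$, with $W^2$ uniformly integrable. Take $X(w)=m(w,\cdot)$ in the space of square integrable holomorphic functions, real at real points, on a smaller neighbourhood. Then $\|X\|\le CW$, and A2 follows from Montel's theorem.

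Suppose also that, uniformly over $\mathcal P$, the population maximizer is interior and well separated, $A$ is nonsingular, and $g$ is analytic near the maximizer. The implicit function theorem then gives A1, with $\Omega_F=\Omega$. For GMM one lets $X$ collect the moment functions, together with their products if the weight matrix is estimated.

For A3, let the law of $w$ dominate a fixed multiple of the uniform law on a cube of any positive dimension, on which $X(w)$ is $C^2$. It suffices that the gradients in $w$ of the components of $\gamma'(\mu_F)X(w)$ have a uniformly nonsingular Gram matrix over the cube. The pair is obtained by cutting the cube into cells with side of order $r$ and redrawing $w$ within its cell.

We estimate $S$ by $\widehat S_n=\bar G(-\bar A)^{-1}G(\widetilde\beta_n)^\top$. Here $\bar G$ and $\bar A$ are the averages of $G$ and of the Hessian of $Q_n$ over the segment joining the two estimators. The first order conditions give $\widehat S_n\widetilde\lambda_n=g(\widehat\beta_n)$, and on samples where they do not apply we take this identity as a definition. Terrell (2002) proposed correcting the estimator for bias. In the same spirit, we shift both factors of the bilinear form:
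$$BF^*=n(\widehat S_n\widetilde\lambda_n+\Delta_n)^\top\widehat H_n^\top\widehat H_n\{g(\widehat\beta_n)+\Delta_n\}.$$
Thus $BF^*=\|Z_n\|^2$, where
$$Z_n=\sqrt n\,\widehat H_n\{g(\widehat\beta_n)+\Delta_n\}.$$
Given a truncation level $M$, the matrix $\widehat H_n$ will be derived from empirical likelihood (Owen, 1988). The shift $\Delta_n$ will be a sum of order $n/M^2$ correction terms. Let $\Phi_q$ denote the standard normal law on $\mathbb R^q$.

**Proposition 1.** *Under A1–A3 there are positive constants $c,C,M_0$ with the following property. For every $n$ and every $M\ge M_0$ there are nonrandomized symmetric functions $\widehat H_n,\Delta_n$ of the sample such that*
$$\|\widehat H_n\|\le C,\qquad\|\widehat H_n^{-1}\|\le C,\qquad\|\Delta_n\|\le CM/n,\tag{1}$$
*and, for all $F\in\mathcal P$ and all convex Borel sets $\mathcal C\subset\mathbb R^q$,*
$$|\mathsf P_F(Z_n\in\mathcal C)-\Phi_q(\mathcal C)|\le C\Big\{\exp\Big(-\frac{cn}{M^2}\Big)+\frac n{M^2}L(M)\Big\}.\tag{2}$$
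*In particular, the same bound holds for $\sup_x|\mathsf P_F(BF^*\le x)-\mathsf P(\chi^2_q\le x)|$. If $M=M_n$ makes the bound tend to zero, then $\widehat H_n\to\Omega_F^{-1/2}$ in probability.*

*Proof.* See Appendix A.

Balancing the two terms in (2) gives the following rates for large $n$.

| Condition, uniform over $\mathcal P$ | Choice of $M$ | Bound |
|---|---|---|
| $\mathsf E\,\omega^k\le C$, $k>2$ | $c(n/\log n)^{1/2}$ | $Cn^{1-k/2}(\log n)^{k/2}$ |
| $\mathsf E\exp(c\,\omega^b)\le C$, $b>0$ | $n^{1/(b+2)}$ | $C\exp\{-cn^{b/(b+2)}\}$ |
| $\omega$ bounded | a constant | $Ce^{-cn}$ |

**Remark 2.** When the bound in (2) tends to zero, (1) gives $\sqrt n\Delta_n\to0$. Hence $BF^*-BF_1\to0$ in probability under the null and under contiguous alternatives, and the two tests have the same local power. Also by (1), $BF^*$ diverges whenever $g(\widehat\beta_n)$ has a nonzero limit.

**Remark 3.** The construction uses the model only through $X$ and $\gamma$, so it is unaffected by relabelling the parameter. If two formulations of the null both satisfy the assumptions, their null rejection probabilities differ by at most the sum of their bounds (2).

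**Remark 4.** Consider least squares with sub-Gaussian errors and unknown heteroskedasticity. The error is $O(\exp(-cn^{1/3}))$ with sub-Gaussian regressors and $O(\exp(-c\sqrt n))$ with bounded regressors. The experiment of Crudu and Osorio (2020) involves $\exp(x_3\beta_3)$ with $x_3$ normal, so that $L(M)\le C\exp(-c\log^2M)$. Taking $M=n^{1/3}$ gives the error $O(\exp(-c\log^2n))$ for both of their hypotheses.

## 3. Lower bounds

### 3.1. Setup

The limits to accuracy already appear in the location problem. Take $m(w,\beta)=w\beta-\beta^2/2$, $\mathcal B=[-1,1]$, $g(\beta)=\beta$ and $X_i=w_i$. Let $U$ be the uniform law on $[-1,1]$. Let $\mathcal P_\psi$ consist of the laws $F\ge U/4$ with mean zero and $\mathsf E_F\psi(|X|)\le\psi(1)+1$. Assumptions A1–A3 hold for the two functions $\psi$ used below.

A statistic that ignores the data and draws a chi-square variable is exact, so some condition on power is necessary. Ours requires that, under $U$, large values of the statistic go on average with proportionally large violations of the restriction.

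**Proposition 2.** *Fix $\kappa_0>0$. The following hold for all large $n$, even for randomized statistics.*

*(a) Let $\psi(x)=\exp(x^b)$ with $b>0$. If*
$$\mathsf E_U[n\bar X_n^2;\ Y_n>x]\ge\kappa_0\,x\,\mathsf P_U(Y_n>x)\quad\text{for all }x\ge1,\tag{3}$$
*then*
$$\sup_{F\in\mathcal P_\psi}\sup_x|\mathsf P_F(Y_n\le x)-\mathsf P(\chi_1^2\le x)|\ge\exp\{-Cn^{b/(b+2)}\}.$$
*Under $U$ alone the distance is at least $e^{-Cn}$.*

*(b) Let $\psi(x)=x^k$ with $k>2$. If $\mathsf E_U[\sqrt n\bar X_n;\ Y_n>1]\ge\kappa_0\mathsf P_U(Y_n>1)$, then*
$$\sup_{F\in\mathcal P_\psi}|\mathsf P_F(Y_n>1)-\Phi_1((1,\infty))|\ge c\,n^{1-k/2}.$$

*Proof.* See Appendix B.

### 3.2. Comments on the bounds

In this problem $\widehat H_n$ is positive. By (1), for large $n$ and samples in $[-1,1]^n$, the inequality $|Z_n|>1$ implies $\sqrt n\bar X_n/Z_n\ge c$. So $BF^*$ satisfies (3), and $Z_n$ satisfies the condition in (b).

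The last two rates in the table are therefore optimal up to the constant in the exponent. The first is optimal for the signed statistic up to a logarithmic factor, in agreement with Hall and Jing (1995).

The exponent $b/(b+2)$ has a simple source. At the critical value $t^2$, a test cannot compensate for a rare outlier much larger than $\sqrt n/t$. The logarithm of the resulting error is of order $-t^2-(\sqrt n/t)^b$, and the two terms balance at $t^2=n^{b/(b+2)}$.

## 4. Concluding remarks

For analytic EE problems, the attainable order of accuracy is set by the tails of the objective function. Nonlinear restrictions, nuisance parameters and failure of the information equality affect only the constants in (2).

The statistic is a benchmark rather than a ready procedure. Its tuning constants depend on $\mathcal P$, and we have not studied how to compute its high order terms efficiently. The lower bound in Proposition 2(a) concerns all levels simultaneously, and the best rate at one fixed level may be faster. That question remains open, as do the cases of dependent data and nonsmooth objectives.

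## Appendix A. Proof of Proposition 1

We build a formal power series whose moments are exactly normal under every null law, bound its $j$th coefficient by $C^{j+1}j!$, and truncate it. Generating functions with null mean zero from an operator attached to the restriction goes back to Wijsman (1958) and Hoeffding (1977). The norms and the truncation are adapted from Nagumo (1942) and from the calculus of analytic symbols (Boutet de Monvel and Krée, 1967; Sjöstrand, 1982).

Put $N=n/M^2$. Constants never depend on $n$, $M$ or $F$. We may assume that $N$ exceeds a large constant, since otherwise we take $\widehat H_n=I$ and $\Delta_n=0$ and enlarge $C$. Dot products are bilinear, and $B(y,\rho)$ denotes a complex ball.

### A.1. Truncation

Let $\mathcal X=\{x:\omega(x)\le M\}$, and let $F^M$ be $F$ conditioned on $\mathcal X$. Conditioning moves the mean by $O(L(M)/M)$ and the covariance by $O(L(M))$. Consider the measures
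$$F^\nu(dx)=\{1+\nu\cdot\gamma'(\mu_F)(x-\mu_{F^M})\}F^M(dx),\qquad\nu\in\mathbb R^q.$$
At zero, the map $\nu\mapsto\gamma(\mu_{F^\nu})$ has value $O(L(M)/M)$ and Jacobian $\Omega_F+O(L(M))$. Its second derivatives are bounded. For $M_0$ large it therefore has a zero $\nu=O(L(M)/M)$.

The corresponding law $F^\circ$ satisfies $F/2\le F^\circ\le3F$ on $\mathcal X$. By Pinsker's inequality, the total variation distance between samples from $F$ and from $F^\circ$ is at most
$$n\mathsf P_F(\omega>M)+C\sqrt n|\nu|\le CNL(M).\tag{A.1}$$

The laws $F^\circ$ satisfy A2 uniformly in $M$. They also satisfy A3, with a smaller $\kappa$ and with $X=X'$ unless $\omega(X),\omega(X')\le R$, where $R$ is a large constant. To see this, restrict the joint law in A3 to that event, halve it, and put the remaining mass of $F^\circ$ on the diagonal.

Until Section A.7, $F$ denotes one of the laws $F^\circ$. Thus $F$ is carried by $\mathcal X$ and $\gamma(\mu_F)=0$.

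### A.2. A space of measures

Let $v=\omega/M\le1$, and let $\|\cdot\|_{BL}$ be the supremum norm plus the Lipschitz constant. Let $\mathbb Y$ be the completion of the finitely supported complex measures on $\mathcal X$ under the norm
$$\|y\|=M^{-1}\Big\|\int(1,x)\,y(dx)\Big\|+|y|,\qquad |y|=\sup_{\|f\|_{BL}\le1}\Big|\int v^2f\,dy\Big|.$$
Then $\delta_x=v(x)e(x)$ for a map $e:\mathcal X\to\mathbb Y$ with $\|e\|_{BL}\le C$. Probability laws belong to $\mathbb Y$ as Bochner integrals. For a bounded Lipschitz map $\Theta$ into any Banach space, testing against linear functionals gives
$$\Big\|\int v^2\Theta\,dy\Big\|\le|y|\,\|\Theta\|_{BL}.\tag{A.2}$$

Identify $f\in\mathbb Y^*$ with the function $x\mapsto f(\delta_x)$, and write $\langle y,f\rangle=\int f\,dy$. Since $\|f/v\|_{BL}\le C\|f\|$, (A.2) yields
$$\|fy\|\le C\|f\|\,|y|,\qquad\|f_1f_2\|\le C\|f_1\|\|f_2\|.\tag{A.3}$$
In particular, power series in small elements of $\mathbb Y^*$ converge.

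Put $y_F=M^2F$ and $y_n=N^{-1}\sum_i\delta_{X_i}$. Let $\mathcal K$ be the set of all $y_F$, and let $\mathcal N_s$ be its open $s$-neighbourhood. The phrase "near $\mathcal K$" means on $\mathcal N_s$ for some constant $s$. We have $|y|\le C$ near $\mathcal K$.

**Lemma 1.** *For each $\rho>0$ there is $c_\rho>0$ such that, for large $N$ and all $t\ge\rho$,*
$$\mathsf P(\|y_n-y_F\|\ge t)\le e^{-c_\rho Nt}.$$

*Proof.* Let $\xi$ be a sum of independent centred vectors in a separable Banach space, with norms at most $b_0$ and second moments summing to at most $\sigma^2$. The inequality of Yurinskii (1976) gives
$$\mathsf P(\|\xi\|\ge\mathsf E\|\xi\|+t)\le\exp\{-ct^2/(\sigma^2+b_0t)\}.$$
For $\xi=y_n-y_F$, both $b_0$ and $\sigma^2$ are $O(1/N)$. It remains to show that $\mathsf E\|\xi\|\to0$ uniformly.

The first part of the norm has mean $O(N^{-1/2})$. The second is the supremum over $\|f\|_{BL}\le1$ of the centred sample mean of $\omega^2f$. By A2 we may restrict to a compact set at arbitrarily small cost. On that set the functions $f$ have a finite uniform net, and the contribution of the net is $O(n^{-1/2})$. ∎

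### A.3. The leading term

The map
$$\Gamma(y)=M\gamma\Big(\int x\,dy\Big/\int dy\Big)$$
is bounded and holomorphic near $\mathcal K$. Its derivative $\varphi_y=\Gamma'(y)$ satisfies $\langle y,\varphi_y\rangle=0$ by homogeneity. At $y=y_F$ we have
$$\varphi_y(x)=M^{-1}\gamma'(\mu_F)(x-\mu_F),\qquad\langle y,\varphi_y\varphi_y^\top\rangle=\Omega_F.$$

Consider the following equations in $(\pi,\nu)\in\mathbb Y\times\mathbb C^q$:
$$y=(1+\nu\cdot\varphi_\pi)\pi,\qquad\Gamma(\pi)=0.$$
Their derivative at $(y_F,0)$ has a bounded inverse because $\Omega_F\succeq cI$. Their second derivatives are bounded by (A.3). Hence, near $\mathcal K$, they have a unique solution $(\pi(y),\nu(y))$ close to $(y,0)$. This solution is holomorphic, and it equals $(y,0)$ when $\Gamma(y)=0$.

Put $f=\nu\cdot\varphi_\pi$ and $\ell(y)=\langle y,\log(1+f)\rangle$. Then $2N\ell(y_n)$ is the local empirical likelihood ratio statistic. Differentiating $\langle\pi,f\rangle=0$ and $\Gamma(\pi)=0$ gives $\langle\pi,df\rangle=-\langle d\pi,f\rangle=0$. It follows that $\ell'(y)=\log(1+f)$.

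Let $k(z)=2\{(1+z)\log(1+z)-z\}/z^2$. Then $2\ell=\nu^\top\Sigma\nu$ and $\Gamma(y)=\Lambda\nu$, where
$$\Sigma=\langle\pi,k(f)\varphi_\pi\varphi_\pi^\top\rangle,\qquad\Lambda=\int_0^1\langle\pi,\varphi_{\pi+tf\pi}\varphi_\pi^\top\rangle\,dt.$$
Both matrices equal $\Omega_F$ at $y_F$. Using the principal square root, define
$$H=\Sigma^{1/2}\Lambda^{-1},\qquad T_0=\Sigma^{1/2}\nu=H\Gamma.$$
The maps $H$, $H^{-1}$ and $T_0$ are bounded and holomorphic near $\mathcal K$, and $H(y_F)=\Omega_F^{-1/2}$. Since $T_0\cdot T_0=2\ell$, we have $T_0\cdot T_0'=\ell'$. Therefore
$$y\,e^{-T_0(y)\cdot T_0'(y)}=\pi(y),\qquad\langle y_F,T_0'(y_F)T_0'(y_F)^\top\rangle=I.\tag{A.4}$$

For small $\zeta\in\mathbb C^q$ put
$$z(y,\zeta)=T_0\big(ye^{-\zeta\cdot T_0'(y)}\big).$$
By (A.4), $z$ vanishes at $\zeta=T_0(y)$, and $\partial_\zeta z(y_F,0)=-I$. So $z$ equals $\zeta-T_0(y)$ multiplied by a holomorphic matrix close to $-I$.

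Let $\mathbb D_\rho$ be the polydisc of small radius $\rho$, and take $y$ so close to $\mathcal K$ that $T_0(y)\in\mathbb D_{\rho/2}$. Successive divided differences in $\zeta_1,\dots,\zeta_q$ give a linear decomposition of every bounded holomorphic function $b(y,\zeta)$:
$$b=b^\flat+\sum_kz_kb^\sharp_k,\qquad b^\flat(y)=b(y,T_0(y)),\qquad\sup_{\mathbb D_\rho}|b_k^\sharp(y,\cdot)|\le\frac C\rho\sup_{\mathbb D_\rho}|b(y,\cdot)|.\tag{A.5}$$
The bound follows from the maximum principle.

### A.4. Three formal operators

Let $\varepsilon$ be a formal variable and let $U,V$ be holomorphic. Let $\partial_x$ differentiate $V$, and $D_x$ differentiate $U$, in the direction $\delta_x$. Define
$$\mathcal EV(y)=\exp\Big\{\varepsilon^{-1}\int y(dx)(e^{\varepsilon\partial_x}-1-\varepsilon\partial_x)\Big\}V(y),$$
$$\mathcal MV(y)=\exp\Big\{\frac{m_y}\varepsilon\log\Big(\frac1{m_y}\int y(dx)e^{\varepsilon\partial_x}\Big)-\int y(dx)\partial_x\Big\}V(y),$$
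$$(U\star V)(y)=\exp\Big\{\int y(dx)\big[\varepsilon^{-1}\log(1+\varepsilon D_xe^{-\varepsilon\partial_x})-D_x\big]\Big\}U(y)V(y).$$
Here $m_y=\int dy$, and the measure in the exponent is not differentiated. We use $\mathcal M$ only at multiples of $y_F$. A subscript $j$ denotes the coefficient of $\varepsilon^j$. The operators extend linearly to formal series.

For a polynomial $V$ and numbers $\varepsilon,\sigma>0$, the moment–cumulant formula gives these operators a direct meaning.

- $\mathcal EV(\sigma y_F)=\mathsf EV(\varepsilon\Pi)$, where $\Pi$ is a Poisson process with intensity $\sigma y_F/\varepsilon$.
- $\mathcal MV(\sigma y_F)=\mathsf EV(\varepsilon\sum_{i\le l}\delta_{X_i})$, provided that $l=\sigma M^2/\varepsilon$ is an integer.

The product $\star$ is a variant of the Poisson Wick product.

**Lemma 2.** *(i) For fixed $\rho$ and $y$ near $\mathcal K$,*
$$|\mathcal E_jV(y)|\le C^jj!\sup|V|,\qquad|(U\star V)_j(y)|\le C^jj!\sup|U|\sup|V|,$$
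*with suprema over $B(y,\rho)$. The first bound also holds for $\mathcal M_j$ at $y_F$.*

*(ii) $\mathcal E(U\star V)=U\,\mathcal EV$.*

*(iii) If $\mathcal EV(\sigma y_F)$ does not depend on the real number $\sigma$ near $1$, then $\mathcal MV(y_F)=\mathcal EV(y_F)$.*

*Proof.* (i) Each exponent has the form $\sum_{k\ge2}\varepsilon^{k-1}K_k$, where $K_k$ pairs the $k$th derivative with a tensor of projective norm at most $C^k$. For $\mathcal E$ and $\star$ this follows from (A.2) with $\Theta=v^{k-2}e^{\otimes k}$. For $\mathcal M$, use $\mathsf E\|\delta_X\|^k\le C^kM^{-\min(k,2)}$. Once the linear term is removed, every term in the expansion of the logarithm contains a factor $M^{-2}$, which cancels $m_y=M^2$.

For $j\ge1$, the coefficient of $\varepsilon^j$ is
$$\sum_{i=1}^j\frac1{i!}\sum_{k_1+\dots+k_i=j+i}K_{k_1}\cdots K_{k_i}.$$
It involves derivatives of orders $j+1$ to $2j$, and the inner sum has at most $2^j$ terms. By Cauchy's inequality, the $d$th derivative has multilinear norm at most $(d/\rho)^d$ times the supremum. Finally, $\sum_i(2j)^{j+i}/i!\le C^jj!$.

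(ii) By continuity we may take $y$ finitely supported. Each coefficient on either side is then a bidifferential operator on the finite dimensional space of measures carried by that support. So it suffices to check $U=e^{\langle y,f\rangle}$ and $V=e^{\langle y,h\rangle}$. For these,
$$\mathcal EV=\exp\langle y,(e^{\varepsilon h}-1)/\varepsilon\rangle,\qquad U\star V=\exp\langle y,\varepsilon^{-1}\log(e^{\varepsilon h}+\varepsilon f)\rangle.$$
Applying the first formula to the second proves the claim.

(iii) For polynomial $V$, conditioning on the number of Poisson points gives
$$\mathcal EV(\sigma y_F)=\exp\Big\{\sigma\sum_{k\ge2}(\varepsilon/M^2)^{k-1}\frac{\partial_{\sigma'}^k}{k!}\Big\}\mathcal MV(\sigma'y_F)\Big|_{\sigma'=\sigma}.$$
Each coefficient depends on finitely many derivatives of $V$, so the identity holds in general. The operator on the right fixes constants and equals the identity modulo $\varepsilon$. It is therefore injective, and the claim follows. ∎

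### A.5. A formal pivot

Let $u=(u_1,\dots,u_q)$ be formal variables and put $\zeta=\varepsilon u$. Define
$$U\diamond b=e^{-u\cdot T_0}\{U\star(be^{u\cdot T_0})\}.$$
By Lemma 2(ii),
$$\mathcal E\{(U\diamond b)e^{u\cdot T_0}\}=U\,\mathcal E(be^{u\cdot T_0}).\tag{A.6}$$

**Lemma 3.** *We have $U\diamond b=\sum_{j\ge0}\varepsilon^jP_j(U,b)$, where each $P_j$ is a power series in $\zeta$ and*
$$P_0(U,b)=U(ye^{-\zeta\cdot T_0'(y)})\,b(y).$$
*Fix a small $\rho_0$. For $y$ near $\mathcal K$, $\zeta$ in a fixed small polydisc and $0<\delta\le\rho_0$,*
$$|P_j(U,b)(y)|\le C^{j+1}j!\,\delta^{-j}\sup_{B(y,\rho_0)}|U|\sup_{B(y,\delta)}|b|.$$

*Proof.* Conjugation by $e^{u\cdot T_0}$ replaces $\varepsilon\partial_x$ with $\varepsilon\partial_x+\zeta\cdot T_0'(\cdot)(x)$. Hence no negative powers of $\varepsilon$ occur, and $P_j$ involves at most $j$ derivatives of $b$. At $\varepsilon=0$ the exponent becomes $\int y(dx)(e^{-\zeta\cdot T_0'(y)(x)}-1)D_x$. This translates the argument of $U$ as stated.

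The coefficient of $\zeta^\alpha\varepsilon^j$ is
$$\frac1{\alpha!}\big(U\star\{b\,(T_0-T_0(y))^\alpha\}\big)_{j+|\alpha|}(y).$$
By Lemma 2(i), it is at most $C^{j+|\alpha|}j!$ times the two suprema over $B(y,\rho_0)$. We may replace $b$ by its Taylor polynomial of degree $j$ at $y$. On that ball the polynomial is bounded by $(j+1)(\rho_0/\delta)^j\sup_{B(y,\delta)}|b|$. Summing over $\alpha$ completes the proof. ∎

The next lemma is a quantitative counterpart of the cumulant cancellations found by Mykland (1999) for signed likelihood roots.

**Lemma 4.** *Let $\Psi=e^{-\varepsilon u\cdot u/2}\mathcal Ee^{u\cdot T_0}$. At points near $\mathcal K$ where $\Gamma=0$,*
$$\Psi=1+\sum_{|\alpha|\ge1}\sum_{j\ge0}\Psi_{\alpha j}\zeta^\alpha\varepsilon^j,\qquad|\Psi_{\alpha j}|\le C^{|\alpha|+j}j!.$$

*Proof.* By (A.5), $T_{0i}-\zeta_i=\sum_kz_kh_{ik}$ for some holomorphic $h_{ik}$. Since $P_0(T_{0k},h)=z_kh$, it follows that
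$$T_{0i}-\zeta_i=\sum_kT_{0k}\diamond h_{ik}+\varepsilon b_i$$
for a power series $b_i$ in $(\zeta,\varepsilon)$. On such series, the map $U\mapsto U\diamond1$ is the identity plus terms that raise the degree. It is therefore bijective, and $b_i=U_i\diamond1$ for some $U_i$.

At points where $T_0=0$, (A.6) now gives
$$\mathcal E\{(T_{0i}-\zeta_i)e^{u\cdot T_0}\}=\varepsilon U_i\,\mathcal Ee^{u\cdot T_0}.$$
This says that $\partial\Psi/\partial\zeta_i=U_i\Psi$. Since $\Psi=1$ at $\zeta=0$, induction on the degree in $\zeta$ excludes negative powers of $\varepsilon$.

Next, $\Psi_{\alpha j}$ is the coefficient of $u^\alpha\varepsilon^{j+|\alpha|}$. Expand the product that defines $\Psi$ and apply Lemma 2(i). This gives at most $2^{|\alpha|}$ terms, each bounded by
$$C^{j+|\alpha|}\frac{(j+l+i)!}{l!\,i!}\qquad\text{with }l+2i=|\alpha|.$$
The inequality $(j+l+i)!\le3^{j+l+i}j!\,l!\,i!$ finishes the proof. ∎

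**Lemma 5.** *There are a constant $s>0$ and holomorphic maps $\tau_j:\mathcal N_s\to\mathbb C^q$, real at real points, with $|\tau_j|\le C^{j+1}j!$, such that $T=T_0+\sum_{j\ge0}\varepsilon^{j+1}\tau_j$ satisfies*
$$\mathcal Me^{u\cdot T}(y_F)=e^{\varepsilon u\cdot u/2}\qquad\text{for all }F.$$

*Proof.* Put $U(y)=1/\Psi(\pi(y))$ and $a=U\diamond1$. Take suprema near $\mathcal K$ and over a small polydisc in $\zeta$. For small $\eta$, Lemma 4 shows that $\Psi(\pi(y))-1$ has norm at most $1/2$ in the Banach algebra with norm $\sum_j\eta^j\sup|b_j|/j!$. Hence the coefficient of $\varepsilon^j$ in $U$ is at most $C^{j+1}j!$.

By Lemma 3, the same is true of $a$ on a smaller domain. Since $a=1$ at $\zeta=0$, we can write $a=1+\sum_i\zeta_ia_i$, where the $a_i$ obey bounds of the same kind.

Let $\chi(t)=(e^t-1)/t$. We seek series $\tau(y,\varepsilon)$, free of $\zeta$, and $h_{ik}(y,\zeta,\varepsilon)$ such that
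$$\tau_i\,\chi(\zeta\cdot\tau)+\sum_kT_{0k}\diamond h_{ik}=a_i,\qquad i=1,\dots,q.\tag{A.7}$$
We work in the Banach algebra of series $b=\sum_j\varepsilon^jb_j$ with norm
$$\|b\|_*=\sum_j\frac{\eta^j}{j!}[b_j]_j,\qquad[f]_j=\sup_{0<\delta\le s}\delta^j\sup_{\mathcal N_{2s-\delta}\times\mathbb D_\rho}|f|.$$
There is a constant $A_0\ge1$ with $\|a_i\|_*\le A_0$ for all small $\rho,s,\eta$.

Write $T_{0k}\diamond b=z_kb+R_kb$. For $j\ge1$, split $\delta$ into $j\delta/(j+l)$ and $l\delta/(j+l)$. Lemma 3 then gives
$$[P_j(T_{0k},b_l)]_{j+l}\le C^{j+1}j!\frac{(j+l)^{j+l}}{j^jl^l}[b_l]_l\le C^{j+1}e^j\frac{(j+l)!}{l!}[b_l]_l.$$
Summing over $j$ and $l$ yields $\|R_kb\|_*\le C\eta\|b\|_*$.

Given series $B_1,\dots,B_q$, put $\tau_i=B_i^\flat$ and $h_{ik}=(B_i)_k^\sharp$. By (A.5), equation (A.7) becomes
$$B_i=a_i-\tau_i\{\chi(\zeta\cdot\tau)-1\}-\sum_kR_kh_{ik}.$$
On the ball $\max_i\|B_i\|_*\le2A_0$, the second term has norm and Lipschitz constant at most $C\rho$. For the third term both are at most $C\eta/\rho$.

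Choose $\rho$ small, then $s$ small enough for (A.5) to hold on $\mathcal N_{2s}$, and then $\eta$ small. The right side is now a contraction of the ball, and it preserves reality. Its fixed point solves (A.7), and each component of the coefficient of $\varepsilon^j$ in $\tau$ is at most $2A_0j!(\eta s)^{-j}$ on $\mathcal N_s$. These coefficients are the maps in the statement.

Multiply (A.7) by $\zeta_i$ and sum over $i$. This gives
$$e^{\zeta\cdot\tau}=U\diamond1-\sum_{i,k}\zeta_i\,T_{0k}\diamond h_{ik}.$$
Now $e^{u\cdot T}=e^{\zeta\cdot\tau}e^{u\cdot T_0}$. Where $\Gamma(y)=0$ we have $T_0(y)=0$ and $\pi(y)=y$. At such points (A.6) gives
$$\mathcal Ee^{u\cdot T}=\Psi^{-1}\mathcal Ee^{u\cdot T_0}=e^{\varepsilon u\cdot u/2}.$$
This holds at $\sigma y_F$ for $\sigma$ near $1$, so Lemma 2(iii) completes the proof. ∎

### A.6. The statistic and its characteristic function

Let $J=\lfloor\theta N\rfloor$ for a small constant $\theta$, and put
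$$T^J(y,\varepsilon)=T_0(y)+\sum_{j<J}\varepsilon^{j+1}\tau_j(y).$$
By Lemma 5 there is a constant $\eta_1>0$ such that $|T^J-T_0|\le C|\varepsilon|$ on $\mathcal N_s$ for all complex $\varepsilon$ with $|\varepsilon|\le\eta_1/J$. We take $\theta<\eta_1$.

If all $X_i$ lie in $\mathcal X$ and $y_n\in\mathcal N_s$, define
$$\widehat H_n=H(y_n),\qquad\Delta_n=\frac Mn\,H(y_n)^{-1}\sum_{j<J}N^{-j}\tau_j(y_n).$$
Otherwise put $\widehat H_n=I$ and $\Delta_n=0$. Then (1) holds. In the first case $T_n:=Z_n/\sqrt N$ equals $T^J(y_n,1/N)$. We claim that
$$\sup_{u\in\mathbb R^q}\big|\mathsf Ee^{iu\cdot T_n}-e^{-|u|^2/(2N)}\big|\le Ce^{-cN}.\tag{A.8}$$

**The case $|u|\le J$.** For $|\varepsilon|\le\eta_1/J$, the function $V_\varepsilon=\exp\{iu\cdot T^J(\cdot,\varepsilon)\}$ is bounded by $e^{C_1J}$ on $\mathcal N_s$. We take $C_1\ge1$. Consider
$$\mathcal R(\varepsilon)=\sum_{j\le J}\varepsilon^j\mathcal M_jV_\varepsilon(y_F)-e^{-\varepsilon|u|^2/2}.$$
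If $\eta_1$ is small, Lemma 2(i) gives $|\mathcal R|\le3e^{C_1J}$ on the disc $|\varepsilon|\le\eta_1/J$. By Lemma 5, $\mathcal R$ vanishes to order $J+1$ at zero. For small $\theta$, Schwarz's lemma gives
$$|\mathcal R(1/N)|\le3e^{C_1J}(\theta/\eta_1)^{J+1}\le e^{-J}.$$

It remains to compare this formal expectation with the true one. Let $V=V_{1/N}$, let $\bar V$ be its Taylor polynomial of degree $2J$ at $y_F$, and put $d=\|y_n-y_F\|$.

If $d\le se^{-C_1-1}$, Cauchy's inequality gives $|V(y_n)-\bar V(y_n)|\le e^{-J}$. On the complementary event we use $|e^{iu\cdot T_n}|=1$ and
$$|\bar V(y_n)|\le(2J+1)\exp(C_1J+2Jd/s).$$
By Lemma 1, that event contributes at most $Ce^{-cN}$ when $\theta$ is small. Consequently
$$\mathsf Ee^{iu\cdot T_n}=\mathsf E\bar V(y_n)+O(e^{-cN})=\sum_{j\le2J}N^{-j}\mathcal M_j\bar V(y_F)+O(e^{-cN}).$$

For $j\le J$ we have $\mathcal M_j\bar V(y_F)=\mathcal M_jV(y_F)$. Since $|\bar V|\le2e^{C_1J}$ on $B(y_F,s/2)$, the remaining terms sum to at most
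$$2e^{C_1J}\sum_{j>J}(2C\theta)^j\le e^{-J}.$$
This proves (A.8) for $|u|\le J$.

**The case $|u|>J$.** The normal characteristic function is now exponentially small, so it suffices to bound $|\mathsf Ee^{iu\cdot T_n}|$. Write $T=T^J(\cdot,1/N)$ and $r=J/|u|$.

Form $\lfloor\lambda N\rfloor$ disjoint blocks of $\lceil M^2\rceil$ observations, where the constant $\lambda\le1/2$ will be chosen last. For the observations in these blocks, take independent pairs $(X_i,X_i')$ at scale $r$, as in Section A.1. Put
$$d_j=\frac1{2N}\sum_{i\in\text{block }j}(\delta_{X_i}-\delta_{X_i'}).$$
Then $\mathsf E\|d_j\|^2\le Cr^2/N^2$. For the first part of the norm this follows from independence and centring. For the second it follows from $|\delta_{X_i}-\delta_{X_i'}|\le Cr/M^2$, which holds because the pairs differ only where $\omega\le R$.

By A3, the variable $u\cdot\langle d_j,T_0'(y_F)\rangle$ has variance at least $c(J/N)^2$. Its fourth moment is at most $C(J/N)^4$. Call block $j$ active if
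$$|u\cdot\langle d_j,T_0'(y_F)\rangle|\ge c_1J/N\quad\text{and}\quad\|d_j\|\le C_2r/N.$$
By the Paley–Zygmund and Markov inequalities, we can choose $c_1$ and $C_2$, independent of $\theta$ and $\lambda$, so that each block is active with probability at least $c_1$. Outside an event of probability at most $Ce^{-c\lambda N}$, at least $k=\lfloor c_1\lambda N/4\rfloor$ blocks are active.

Replace each block by its primed version, independently with probability $1/2$. This preserves the law of the sample. Condition on everything except the choices for the first $k$ active blocks. After relabelling,
$$y_n=y_*+\sum_{j\le k}\sigma_jd_j$$
with independent fair signs $\sigma_j$.

Choose $\rho_1\le s/8$ so that, for large $N$,
$$\|T'(y)-T_0'(y_F)\|\le c_1/(2C_2)\quad\text{whenever }\|y-y_F\|\le2\rho_1.$$
Require $2C_2\lambda\le\rho_1$. If $\|y_*-y_F\|>2\rho_1$, then $\|y_n-y_F\|>\rho_1$. By Lemma 1 this event can be discarded.

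On the remaining event, the real numbers $a_j=u\cdot\langle d_j,T'(y_*)\rangle$ satisfy $c_2\le|a_j|\le1$, where $c_2=c_1\theta/4$ and $\theta$ is small. Write
$$\exp\Big\{iu\cdot T\Big(y_*+\sum_j\sigma_jd_j\Big)\Big\}=e^{iu\cdot T(y_*)}\,e^{i\sum_ja_j\sigma_j}\,\Xi(\sigma).$$
The function $\Xi$ is holomorphic on the polydisc $|\sigma_j|\le2$. There Taylor's theorem gives
$$|\Xi|\le\exp\{C|u|(kr/N)^2\}\le e^{C\lambda k}.$$

Let $\bar\Xi$ be the Taylor polynomial of $\Xi$ of degree $l=\lfloor\lambda'k\rfloor$. On the signs, $|\Xi-\bar\Xi|\le2^{-l}e^{C\lambda k}$. Also on the signs, $\bar\Xi$ is a combination of products of at most $l$ distinct $\sigma_j$, with coefficients bounded by $2e^{C\lambda k}$.

When such a product is multiplied by $e^{i\sum a_j\sigma_j}$ and averaged, each absent sign contributes a factor $|\cos a_j|\le e^{-c_2^2/2}$. The conditional characteristic function is therefore bounded by
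$$e^{C\lambda k}\Big\{2^{-l}+2e^{-c_2^2(k-l)/2}\sum_{i\le l}\binom ki\Big\}.$$
Choose $\lambda'$ small, so that the expression in braces is at most $Ce^{-ck}$. Then choose $\lambda$ small. The bound becomes $Ce^{-cN}$, which proves (A.8).

### A.7. Conclusion

Let $\delta=Ce^{-cN}$ be the bound in (A.8). It also bounds the difference between the characteristic functions of $Z_n$ and of $Z\sim\Phi_q$.

Let $Z'\sim\Phi_q$ be independent of both, and put $\sigma=\delta^{1/(2q)}$. By Fourier inversion, the densities of $Z_n+\sigma Z'$ and $Z+\sigma Z'$ differ by at most $C\delta\sigma^{-q}=C\delta^{1/2}$. Integrate over the ball of radius $\sqrt N$ and use the normal tail outside it. The total variation distance between the two laws is then at most $Ce^{-cN}$.

We have $\mathsf P(\|Z'\|>\sqrt N)\le Ce^{-cN}$. Moreover, the $h$-neighbourhood of the boundary of a convex set has $\Phi_q$-measure at most $C_qh$ (Bhattacharya and Ranga Rao, 1976, Section 3). Apply the total variation bound to the inner and outer parallel sets of $\mathcal C$ at distance $\sigma\sqrt N$. This gives
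$$|\mathsf P_{F^\circ}(Z_n\in\mathcal C)-\Phi_q(\mathcal C)|\le Ce^{-cN}.$$
Adding (A.1) proves (2).

Finally, suppose that the bound in (2) tends to zero. Then $N\to\infty$ and $NL(M)\to0$. The convergence of $\widehat H_n$ follows from Lemma 1, (A.1) and $H(y_{F^\circ})=\Omega_F^{-1/2}+O(L(M))$. ∎

## Appendix B. Proof of Proposition 2

In each part, let $d_n$ denote the distance to be bounded. Put $V(dx)=3x\,U(dx)$, and for large $m$ define
$$F_p=U+p(mV+\delta_{-m}-U),\qquad0\le p\le p_0=1/\psi(m).$$
Since $p_0m\to0$ as $m\to\infty$, each $F_p$ is a law in $\mathcal P_\psi$.

**Part (a).** Let $t^2=n^{b/(b+2)}$ and $m=K\sqrt n/t$, where $K$ is a large constant. Then $p_0=\exp(-K^bt^2)$.

Let $\phi$ be the conditional probability of $\{Y_n>t^2\}$ given the data, averaged over permutations of the sample. Put $a=\mathsf E_U\phi$. We may assume that $d_n\le\mathsf P(\chi_1^2>t^2)/2$, since otherwise there is nothing to prove. Then $a\ge e^{-t^2}$.

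The function $f(p)=\mathsf E_{F_p}\phi$ is a polynomial of degree at most $n$, and it is within $d_n$ of a constant on $[0,p_0]$. Markov's inequality for polynomials gives
$$|f'(0)|\le2n^2d_n/p_0,\qquad|f''(0)|\le4n^4d_n/p_0^2.$$
It therefore suffices to show that $f'(0)>na$ or $f''(0)\ge n(n-1)a$.

Write $[P_1,P_2]=\int\phi\,d(P_1\otimes P_2\otimes U^{n-2})$. Reflecting the data if necessary, assume that $[V,U]\ge0$. Suppose that $f'(0)\le na$, which means that
$$m[V,U]+[\delta_{-m},U]\le2a.$$
Expanding the second derivative and dropping the nonnegative term $[\delta_{-m},\delta_{-m}]$ gives
$$\frac{f''(0)}{n(n-1)}\ge m^2[V,V]+2m[V,\delta_{-m}]-3a.$$

By symmetry and (3), for large $n$,
$$[V,V]=\frac{9\,\mathsf E_U\{\phi\,(n^2\bar X_n^2-\sum_iX_i^2)\}}{n(n-1)}\ge\frac{9(\kappa_0t^2-1)a}{n-1}\ge\frac{\kappa_0t^2a}n.$$
Also $[V,\delta_{-m}]=3\,\mathsf E_U\{\phi(X_1,\dots,X_{n-1},-m)\bar X_{n-1}\}$. Split this expectation at $|\bar X_{n-1}|=2t/\sqrt{n-1}$. Using $[\delta_{-m},U]\le2a$ and Hoeffding's inequality, we obtain
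$$|[V,\delta_{-m}]|\le\frac{12ta}{\sqrt{n-1}}+6e^{-2t^2}\le\frac{15ta}{\sqrt n}.$$
Hence, for $K$ large,
$$\frac{f''(0)}{n(n-1)}\ge a(\kappa_0K^2-30K-3)\ge a,$$
as required.

For the last assertion, take $x=2n/\kappa_0$ in (3). Since $|\bar X_n|\le1$ under $U$, this forces $\mathsf P_U(Y_n>x)=0$. On the other hand, $\mathsf P(\chi_1^2>x)\ge e^{-Cn}$.

**Part (b).** Take $m=\sqrt n/\kappa_0$ and $p=p_0=m^{-k}$. Put $a=\mathsf P_U(Y_n>1)$. We may assume that $a\ge c$, since otherwise $d_n$ is bounded away from zero. Keeping only the samples with no observation at $-m$,
$$\mathsf P_{F_p}(Y_n>1)\ge\mathsf E_U\Big[\prod_i(1-p+3pmX_i);\ Y_n>1\Big].$$
Apply Jensen's inequality conditionally on $\{Y_n>1\}$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. The right side is at least
$$a\exp\{-np+3pm\sqrt n\,\kappa_0-16np^2m^2\}=a\exp\{np(2-16m^{2-k})\}.$$
For large $n$ this is at least $a(1+np)$. Hence $2d_n\ge anp\ge c\,n^{1-k/2}$. ∎
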